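# A SHORT PROOF OF THE CSISZÁR–TUSNÁDY THEOREM ON ALTERNATING MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that the sequences $\{P_n\}$, $\{Q_n\}$ arise from alternating minimization of the Kullback–Leibler divergence $D(P\|Q)$ over two convex sets $\mathcal P$, $\mathcal Q$ of finite measures on an arbitrary measurable space. Csiszár and Tusnády (1984) showed that $D(P_n\|Q_n)$ tends to the infimum of $D$ on $\mathcal P_0\times\mathcal Q$, where $\mathcal P_0$ consists of the members of $\mathcal P$ having finite divergence from some $Q_n$. We give a proof whose main step is a single application of the convexity of $D$. It needs no differentiation, no auxiliary distance, and neither the three points nor the four points property. We also prove the remaining part of their theorem, the convergence of $P_n$ when the space is finite and both sets are closed. Only the closedness of $\mathcal P$ is used.

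*AMS subject classifications.* Primary 94A17. Secondary 62B11, 90C25.

*Key words and phrases:* alternating minimization, informational divergence, five points property, log-sum inequality.

## 1. Introduction

Several familiar algorithms minimize a function of two variables by optimizing each variable in turn. Examples are the EM algorithm for mixture weights and the algorithms of Arimoto (1972) and Blahut (1972). To describe such procedures, let $d:\mathcal P\times\mathcal Q\to(-\infty,+\infty]$ be any function. A set in place of an argument of $d$ will mean the infimum over that set. In the notation of Csiszár and Tusnády (1984),

$$
\begin{aligned}
P\xrightarrow{1}Q'\quad&\text{means}\quad d(P,Q')=d(P,\mathcal Q)<+\infty,\\
Q\xrightarrow{2}P'\quad&\text{means}\quad d(P',Q)=d(\mathcal P,Q)<+\infty,
\end{aligned}\tag{1.1}
$$

where $P,P'\in\mathcal P$ and $Q,Q'\in\mathcal Q$. We consider sequences

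$$
P_0\xrightarrow{1}Q_0\xrightarrow{2}P_1\xrightarrow{1}Q_1\xrightarrow{2}\cdots,\tag{1.2}
$$

whose existence is assumed, and put

$$
\mathcal P_0=\{P\in\mathcal P:\ d(P,Q_n)<+\infty\text{ for some }n\}.\tag{1.3}
$$

The main result of Csiszár and Tusnády, their Theorem 3, concerns convex sets of finite measures with $d(P,Q)=D(P\|Q)$. It asserts that $d(P_n,Q_n)\to d(\mathcal P_0,\mathcal Q)$, and that for closed sets of measures on a finite space $P_n$ converges to an optimal element of $\mathcal P_0$. The difficulty lies in establishing their *five points property*, which we use in the following form: whenever $Q_0\xrightarrow{2}P_1\xrightarrow{1}Q_1$,

$$
d(P_1,Q_0)+d(P,Q_1)\le d(P,Q_0)+d(P,Q)\qquad\text{for all }P\in\mathcal P,\ Q\in\mathcal Q.\tag{1.4}
$$

(They state it with $d(P_1,Q_1)$ as the first term, but their argument yields (1.4).)

The original proof introduces an auxiliary distance on $\mathcal P$ and adds two inequalities involving it, the three and four points properties. The first of these goes back to Csiszár (1975). Each requires a differentiation under the integral sign at a minimizer, and the second then needs a further estimate. The same division is made in Csiszár and Shields (2004), in Byrne (2013), and, for a related problem, in Harangi, Niu and Bai (2022).

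We obtain (1.4) in one step. Mix $Q_1$ with $Q$, and split $Q_0$, at each point, in the proportions in which these two measures contribute to the mixture. Convexity of $D$, applied to this splitting, gives (1.4) exactly, with the mixture in place of $Q_1$. No error term arises, so no derivative has to be computed, and Fatou's lemma finishes the proof.

Related ideas have appeared before. The importance of joint convexity for Bregman distances is known from Bauschke, Combettes and Noll (2006), and from the lemma of Eggermont and LaRiccia on the four points property, cf. Byrne (2013). The closest work known to us is Léger and Aubin-Frankowski (2023). Their Theorem 2.14 derives the five points property from a convexity assumption and nonnegative cross-curvature, for $C^4$ costs in finite dimensions. Léger, Todeschi and Vialard (2024) give a nonsmooth form of that curvature condition and verify it for $D$. The device of comparing a minimizer with the points of a curve and cancelling the small weight is familiar from Ambrosio, Gigli and Savaré (2008, Theorem 4.1.2); for general costs cf. Aubin-Frankowski, Sodini and Stefanelli (2025). We use no result from these works. Our contribution is the splitting proof of Lemma 2, which we have not seen elsewhere, and a treatment of the iterates that needs only (1.4).

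Section 2 contains the short passage from (1.4) to convergence. In Section 3 we prove (1.4) for $D$, and in Section 4 we treat the iterates. Theorems 1 and 2 together contain the whole of Theorem 3 of Csiszár and Tusnády.

## 2. A general condition for convergence

For sequences as in (1.2) we have $d(P_n,Q_n)\ge d(P_{n+1},Q_n)\ge d(P_{n+1},Q_{n+1})$. Thus $d(P_n,Q_n)$ and $d(P_{n+1},Q_n)$ decrease to a common limit $L\ge-\infty$. As every $P_n$ lies in $\mathcal P_0$,

$$
d(P,Q_n)\ge d(P_{n+1},Q_n)\ge L\ge d(\mathcal P_0,\mathcal Q)\qquad(P\in\mathcal P,\ n\ge0).\tag{2.1}
$$

The following criterion is in substance that of Csiszár and Tusnády.

**Lemma 1.** If (1.4) holds, then $L=d(\mathcal P_0,\mathcal Q)$. If in addition $L$ is finite, then $d(P,Q_n)$ is non-increasing in $n$ for each $P\in\mathcal P$ with $d(P,\mathcal Q)=L$.

*Proof.* By (2.1) we may assume that $L$ is finite. Applied to $Q_n\xrightarrow{2}P_{n+1}\xrightarrow{1}Q_{n+1}$, (1.4) gives

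$$
L+d(P,Q_{n+1})\le d(P,Q_n)+d(P,Q).\tag{2.2}
$$

For $P\in\mathcal P_0$ the number $b=\inf_n d(P,Q_n)$ is finite, by (2.1). Taking the infimum over $n$ in (2.2) yields $L+b\le b+d(P,Q)$. Hence $L\le d(\mathcal P_0,\mathcal Q)$, and (2.1) gives equality. Taking the infimum over $Q$ in (2.2) yields the second assertion. □

## 3. Informational divergence on convex sets of measures

From now on, all measures are finite non-negative measures on a measurable space $(X,\mathcal X)$. Lower case letters denote their densities with respect to a measure $\mu$ dominating the finitely many under consideration. We take for $d$ the divergence

$$
D(P\|Q)=\int\varphi(p,q)\,d\mu,\qquad \varphi(a,b)=a\log\frac ab=\sup_{u>0}\,(a\log u+a-bu),
$$

where $\varphi(0,b)=0$, and $\varphi(a,0)=+\infty$ for $a>0$.

The supremum shows that $\varphi$ is convex and lower semicontinuous on $[0,\infty)^2$, and that $\varphi(a,b)\ge-b$. Also, $\varphi$ is continuous in $b$ as an extended real function. In particular, $D$ is convex in the pair $(P,Q)$, which is the log-sum inequality, and $D>-\infty$. If $D(P\|Q)<+\infty$, then $P$-almost everywhere $p,q>0$, and $\log(p/q)$ is $P$-integrable.

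**Lemma 2.** Let $\mathcal P$ and $\mathcal Q$ be convex sets of measures and let $Q_0\xrightarrow{2}P_1\xrightarrow{1}Q_1$. Then for all $P\in\mathcal P$ and $Q\in\mathcal Q$,

$$
D(P_1\|Q_0)+D(P\|Q_1)\le D(P\|Q_0)+D(P\|Q).\tag{3.1}
$$

*Proof.* Assume that the right side is finite. For $0<t<1$ let

$$
P_t=tP_1+(1-t)P\in\mathcal P,\qquad Q_t=tQ_1+(1-t)Q\in\mathcal Q.
$$

Split $Q_0$ as $tR_1+(1-t)R$ by setting

$$
r_1=q_0\,\frac{q_1}{q_t},\qquad r=q_0\,\frac{q}{q_t},
$$

both fractions being read as $1$ where $q_t=0$. The minimality of $P_1$ and the convexity of $D$ give

$$
D(P_1\|Q_0)\le D(P_t\|Q_0)\le tD(P_1\|R_1)+(1-t)D(P\|R).\tag{3.2}
$$

Expanding the logarithms, we find

$$
\begin{aligned}
D(P_1\|R_1)&=D(P_1\|Q_0)+D(P_1\|Q_1)-D(P_1\|Q_t),\\
D(P\|R)&=D(P\|Q_0)+D(P\|Q)-D(P\|Q_t).
\end{aligned}
$$

All terms on the right are finite, the subtracted ones because $Q_t\ge tQ_1$ and $Q_t\ge(1-t)Q$. By the minimality of $Q_1$, the first line is at most $D(P_1\|Q_0)$. Hence (3.2) gives $D(P_1\|Q_0)\le D(P\|R)$, that is,

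$$
D(P_1\|Q_0)+D(P\|Q_t)\le D(P\|Q_0)+D(P\|Q).\tag{3.3}
$$

Let $t\uparrow1$. Since $\varphi(p,q_t)\to\varphi(p,q_1)$ and $\varphi(p,q_t)\ge-q-q_1$, Fatou's lemma yields (3.1). □

Lemmas 1 and 2 prove

**Theorem 1.** Let $\mathcal P$ and $\mathcal Q$ be convex sets of finite measures on any measurable space, and let $\{P_n\}$, $\{Q_n\}$ satisfy (1.2) with $d=D$. Then, with $\mathcal P_0$ as in (1.3),

$$
\lim_{n\to\infty}D(P_n\|Q_n)=D(\mathcal P_0\|\mathcal Q).
$$

*Remark.* The argument applies to other functionals as well. Let $\mathcal P$, $\mathcal Q$ be convex subsets of real vector spaces. Let $d$ be real valued, jointly convex, and lower semicontinuous in $Q$ along segments, and suppose that all differences $d(\cdot,Q)-d(\cdot,Q')$ are affine. With $f=d(\cdot,Q_0)-d(\cdot,Q_t)$, replace (3.2) by

$$
d(P_1,Q_0)\le d(P_t,Q_t)+f(P_t)\le t\,[d(P_1,Q_1)+f(P_1)]+(1-t)\,[d(P,Q)+f(P)].
$$

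The first bracket is at most $d(P_1,Q_0)$, so (3.3) and (1.4) follow as before. An example is $d(P,Q)=\|P-Q\|^2$ in a Hilbert space, the setting of Cheney and Goldstein (1959).

## 4. Convergence of the iterates on a finite set

Let $X$ be finite, and keep the hypotheses of Theorem 1. Denote by $S$ the set of $x\in X$ such that $P_n(x)>0$ for some $n$. The next lemma serves only to provide limit points. It is not needed for probability measures.

**Lemma 3.** For each $x\in S$ the sequences $P_n(x)$ and $Q_n(x)$ are bounded.

*Proof.* The inequality $D(P_m\|Q_m)\le D\bigl(P_m\|\tfrac12(Q_m+Q_n)\bigr)$ reads

$$
\sum_{x:\,P_m(x)>0}P_m(x)\log\Bigl(1+\frac{Q_n(x)}{Q_m(x)}\Bigr)\le P_m(X)\log2 .
$$

The terms are non-negative, so $Q_n(x)$ is bounded in $n$ whenever $P_m(x)>0$. Thus $Q_n(x)\le M$ for all $n$ and all $x\in S$, with some $M>0$. Consequently

$$
\sum_{x\in S}\varphi(P_n(x),M)\le D(P_n\|Q_n)\le D(P_0\|Q_0).
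$$

This bounds $P_n$, because $\varphi(a,M)$ is bounded below and tends to $+\infty$ with $a$. □

**Theorem 2.** Under the hypotheses of Theorem 1, let $X$ be finite and let $\mathcal P$ be closed under pointwise convergence. Then $P_n$ converges to a measure $P^*\in\mathcal P_0$ with $D(P^*\|\mathcal Q)=D(\mathcal P_0\|\mathcal Q)$.

*Proof.* Let $\mathcal P_S$ be the closed convex set of members of $\mathcal P$ that vanish outside $S$. For $P\in\mathcal P_S$, the divergence $D(P\|Q)$ depends only on the restriction of $Q$ to $S$. By Lemma 3, the pairs $(P_{n+1},Q_n)$, restricted to $S$, form a bounded sequence.

Let $(P',Q')$ be any limit point of this sequence. Then $P'\in\mathcal P_S$. As $D$ is lower semicontinuous, and continuous in its second argument, $D(P_{n+1}\|Q_n)\to L$ and (2.1) give

$$
D(P'\|Q')\le L\le D(P\|Q')\qquad(P\in\mathcal P_S).\tag{4.1}
$$

So $L$ is finite, and it is the minimum of $D(\cdot\|Q')$ on $\mathcal P_S$. This function is strictly convex where finite, hence $P'$ is its only minimizer.

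Fix one limit point $(P^*,Q^*)$. Along the corresponding subsequence, $D(P^*\|Q_n)\to D(P^*\|Q^*)=L$. Therefore $P^*\in\mathcal P_0$ and, by Theorem 1, $D(P^*\|\mathcal Q)=L$. By Lemma 1 the sequence $D(P^*\|Q_n)$ is non-increasing, so the whole sequence tends to $L$. It follows that $D(P^*\|Q')=L$ for every limit point $(P',Q')$, and uniqueness of the minimizer gives $P'=P^*$. Thus $P_n\to P^*$. □

*Remarks.* Combining a convergent subsequence with a monotone quantity is also the plan of the original proof. There the quantity is the auxiliary distance from $P^*$ to $P_n$, whose monotonicity comes from the three and four points properties.

The restriction to $S$ is needed because $\{Q_n\}$ may have no convergent subsequence, even when both sets are closed. For example, take $X=\{1,2\}$, $\mathcal P=\{(1,0)\}$, $\mathcal Q=\{(1,y):y\ge0\}$ and $Q_n=(1,n)$.

Csiszár and Tusnády exclude the zero measure. Theorem 2 remains true if $\mathcal P$ is a relatively closed set of non-zero measures, for then no limit point has $P'=0$. Indeed, suppose that a subsequence of $\{P_n\}$ tends to $0$. The first inequality in (4.1) gives $L\ge0$. We may assume that all terms of the subsequence have the same support, and we fix one of them, $P_m$. Then $D(P_n\|Q_m)<0$ for large $n$ in the subsequence, contrary to (2.1).
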